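\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\E}{\mathbb{E}}

\title{A short regret proof for decentralized Q-learning in stochastic games with average-reward objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, with smaller constants, of the regret bounds of Cravic, Gast and Gaujal for DONQ-learning in two-player zero-sum average-reward stochastic games. The proof has two steps. The estimators of the algorithm stay above a floor given by the average-reward Bellman equation. Above this floor, the update rule can be rearranged into a bound on the regret of one round, up to the increment of a potential. No discounted value function is introduced, and no estimation error is bounded from above. The same argument, after a change of scale, shows that the unmodified algorithm has regret of order $T^{2/3}$ with high probability. This answers a question of those authors, whose high probability bound is of order $T^{3/4}$.
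\end{abstract}

\section{Introduction}

In a zero-sum stochastic game, two players repeatedly choose actions that determine a payment from one to the other and the law of the next state. In the decentralized learning problem, a learner who does not know the game controls one player and faces an arbitrary opponent. Its regret is the amount by which its reward over $T$ rounds falls short of $T$ times the value of the game.

Cravic, Gast and Gaujal \cite{cgg} introduced a model-free algorithm for this problem, called DONQ-learning. It runs optimistic Q-learning with an artificial discount factor $1-1/H$. Their main result, Theorems 2 and 3 of \cite{cgg}, bounds the regret for every $H>1$. After tuning $H$, the bounds are of order $T^{3/4}$ with high probability and $T^{2/3}$ in expectation, up to logarithms.

Their proof follows the error between the estimators and the optimal values of the discounted game. It bounds this error from both sides, sums a recursive inequality over all past visits, and converts discounted values back into rewards. This takes a four-term decomposition, six lemmas and four concentration bounds, together with quoted results on the learning rates and on the span of the discounted value.

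\subsection{Our contribution}

We prove both theorems, for the same algorithm and under the same hypotheses, with two short lemmas.

The main observation is that the reward occurs in the update rule, so we can solve for it. With learning rate $\frac{H+1}{H+n}$, the update of an estimator from $q_{n-1}$ to $q_n$ with target $z_n$ reads
\[
 (H+1)z_n=Hq_n+\bigl[nq_n-(n-1)q_{n-1}\bigr],
\]
and the bracket telescopes. To show that the total reward is large, it is then enough to bound the estimators from \emph{below}. Such a bound needs only a subsolution of the discounted Bellman equation, and the bias function gives one explicitly.

Three parts of the original proof thus disappear: the discounted game and its comparison with the average-reward game; the upper bound on the estimation error and its double sum; and the two martingales that convert values into rewards.

The argument also survives a convex change of scale of the estimators. This replaces the term $H\sqrt T$ of the high probability bound by $\sqrt{HT}$. Hence $H$ of order $T^{1/3}$ gives regret of order $T^{2/3}$ with high probability, which was left open in \cite[Section~6]{cgg}. This addition is not needed for the two original theorems.

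\paragraph{Outline.} Sections~\ref{sec:prelim} and~\ref{sec:algo} recall the model and the algorithm. Section~\ref{sec:results} states the regret bounds and derives Theorems~\ref{th:hp} and~\ref{th:exp} from the two lemmas, which are proved in Section~\ref{sec:lemmas}. Section~\ref{sec:conclusion} concludes. The change of scale is in the Appendix.

\subsection{Related work}

\textbf{Q-learning in MDP:} The learning rate, and the proof of optimism by unrolling the update, are due to Jin et al.\ \cite{jin}. Lemma~\ref{lem:floor} is their induction with a different comparison function. The potential in Lemma~\ref{lem:path} does in one step the work of their bound $1+1/H$ on the total weight of a sample. Dong et al.\ \cite{dong} treated discounted MDPs, and Wei et al.\ \cite{wei20} used discounting to treat the average reward. From \cite{wei20} we keep the cancellation of $1+1/H$ against the discount factor, and the use of monotone estimators to shift time indices. Regret of order $\sqrt T$ is known for more elaborate Q-learning algorithms in MDPs \cite{zx,aa}.

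\medskip\noindent
\textbf{Q-learning in SG:} Optimistic Nash Q-learning for finite-horizon games appears in \cite{bai,tian}. The analysis in \cite{cgg} combines it with that of \cite{wei20}, and is the only earlier proof of these theorems that we know. Our use of the maximin strategy, property (P2) below, comes from these works.

\medskip\noindent
\textbf{Model-based algorithms:} Reading the reward off the algorithm's own Bellman equation is familiar from UCRL2 \cite{ucrl}. The closest argument to ours is that of Hong et al.\ \cite[Section~3]{hong}, who do this for discounted value iteration in MDPs. They still pass through the discounted optimal value, and they need span clipping and concentration of the estimated model. Agrawal and Agrawal \cite{aa} likewise combine optimism with a summed form of the update, for a different Q-learning algorithm under a recurrence assumption.

\section{Preliminaries}\label{sec:prelim}

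\subsection{Stochastic game model and notations}

The game has $S$ states, $A$ actions for the learner and $B$ actions for the opponent. We write $x=(s,a,b)$ for a state and a pair of actions. In round $t$ the players see $s_t$ and simultaneously choose $a_t$ and $b_t$. The learner observes $x_t=(s_t,a_t,b_t)$ and receives $r(x_t)\in[0,1]$, and $s_{t+1}$ is drawn from $P(\cdot\mid x_t)$. The opponent may randomize and may use the whole past.

For a function $f$ of states and a function $g$ of triples, put
\[
 Pf(x)=\sum_{s'}P(s'\mid x)f(s'),\qquad
 (\val g)(s)=\max_{p}\min_b\sum_a p(a)g(s,a,b),
\]
where $p$ ranges over the learner's mixed actions. Inequalities between functions are pointwise. The operator $\val$ is monotone and commutes with adding a constant.

\subsection{Average reward and learning objective}

We work under the diameter hypothesis of \cite{cgg}.

\begin{assumption}\label{as}
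The learner knows a number $D$ such that, for all states $s,s'$ and every stationary policy of the opponent, some stationary policy of the learner leads from $s$ to $s'$ in expected time at most $D$.
\end{assumption}

The next result involves no learning. It supplies the value that defines the regret, and is also the starting point of \cite{cgg}.

\begin{theorem}[Theorem E.1 of \cite{whl}, as quoted in \cite{cgg}]\label{th:value}
Under Assumption~\ref{as}, the average-reward game has a value $J^*\in[0,1]$ that does not depend on the initial state, and there is a function $h^*$ with $\max h^*-\min h^*\le D$ such that
\begin{equation}\label{eq:bellman}
 J^*+h^*=\val(r+Ph^*).
\end{equation}
\end{theorem}

We add a constant to $h^*$ so that $-D\le h^*\le0$. The regret is
\[
 \Reg(T)=\sum_{t=1}^T\bigl(J^*-r(x_t)\bigr).
\]

\subsection{Concentration inequalities}

Besides Theorem~\ref{th:value}, we use only two classical inequalities \cite{hoeffding,azuma}.

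\emph{Hoeffding.} If the $X_i$ are independent and $X_i$ lies in an interval of length $c_i$, then for $z>0$ the probability that $\sum_i(X_i-\E X_i)<-z$ is at most $\exp(-2z^2/\sum_ic_i^2)$.

\emph{Azuma.} A supermartingale that starts at $0$ and has increments in $[-H,H]$ exceeds $H\sqrt{2T\log(1/\delta)}$ after $T$ steps with probability at most $\delta$.

\section{The DONQ-learning algorithm}\label{sec:algo}

We restate Algorithm 1 of \cite{cgg}, writing $Q_t,Q_t^\downarrow,V_t$ for its $\overline Q_t,\overline Q_t^\downarrow,\overline V_t^\downarrow$. Given $H>1$ and $\delta\in(0,1)$, set
\[
 \gamma=1-\frac1H,\qquad \iota=\log\frac{2T}{\delta},\qquad
 \alpha_n=\frac{H+1}{H+n},\qquad \beta_n=2D\sqrt{\frac{H\iota}{n}}.
\]
Let $N_t(x)$ be the number of visits to $x$ before round $t$, and let $n_t=N_{t+1}(x_t)$. The algorithm starts from $Q_1\equiv H$ and maintains
\[
 Q_t^\downarrow=\min_{k\le t}Q_k,\qquad V_t=\val Q_t^\downarrow .
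\]
In round $t$ it draws $a_t$ from a maximin strategy of the matrix $Q_t^\downarrow(s_t,\cdot,\cdot)$. It then changes the single entry
\begin{equation}\label{eq:update}
 Q_{t+1}(x_t)=(1-\alpha_{n_t})Q_t(x_t)
 +\alpha_{n_t}\bigl[r(x_t)+\gamma V_t(s_{t+1})+\beta_{n_t}\bigr].
\end{equation}

Two properties follow directly.
\begin{itemize}
\item[(P1)] $Q_t^\downarrow\le Q_t$, and every entry of $Q_t^\downarrow$ and of $V_t$ starts at $H$, never increases, and stays non-negative.
\item[(P2)] $\E[Q_t^\downarrow(x_t)\mid\mathcal F_t]\ge V_t(s_t)$, where $\mathcal F_t=\sigma(x_1,\dots,x_{t-1},s_t,b_t)$.
\end{itemize}
The first holds because \eqref{eq:update} preserves non-negativity and $\val$ is monotone. For the second, the moves are simultaneous, so conditioning on $b_t$ does not change the law of $a_t$, and a maximin strategy secures the value against every column.

\section{Theoretical guarantees}\label{sec:results}

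\subsection{Main results: regret guarantees}

All statements concern DONQ-learning under Assumption~\ref{as}, with any $H>1$ and against any opponent.

\begin{theorem}\label{th:hp}
With probability at least $1-2\delta$,
\[
 \Reg(T)\le \frac{DT}{H}+8D\sqrt{SABHT\log(2T/\delta)}+2SABH+H\sqrt{2T\log(1/\delta)}.
\]
\end{theorem}

\begin{theorem}\label{th:exp}
With $\delta=1/T$,
\[
 \E[\Reg(T)]\le \frac{DT}{H}+8D\sqrt{SABHT\log(2T^2)}+4SABH.
\]
\end{theorem}

These imply Theorems 2 and 3 of \cite{cgg} term by term, with their absolute constant $C$ equal to $4$. The bounds there have $12$ in place of $8$, and $C\bigl(SABH+D\sqrt{T\log(4/\delta)}\bigr)$ in place of our third term. Their high probability bound has $2H\sqrt{2T\log(2/\delta)}$ in place of our last term, and holds with probability $1-3\delta$.

The next result goes beyond \cite{cgg} and is proved in the Appendix.

\begin{theorem}\label{th:sharp}
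With probability at least $1-2\delta$,
\[
 \Reg(T)\le \frac{DT}{H}+10D\sqrt{SABHT\log(2T/\delta)}+3SABH+4\sqrt{HT\log(1/\delta)}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $T\ge2$ and $T>SAB\iota$, and take $H=(T/(SAB\iota))^{1/3}$. With probability at least $1-2\delta$,
\[
 \Reg(T)\le(11D+7)(SAB\iota)^{1/3}T^{2/3}.
\]
If $\delta=1/T$, then also $\E[\Reg(T)]\le9D(SAB\iota)^{1/3}T^{2/3}+4(SAB)^{2/3}T^{1/3}$.
\end{corollary}

\begin{proof}
We have $T/H=\sqrt{SABHT\iota}=(SAB\iota)^{1/3}T^{2/3}$. Since $\iota\ge\max(1,\log(1/\delta))$, we also have $\sqrt{HT\log(1/\delta)}\le T/H$ and $SABH\le(SAB)^{2/3}T^{1/3}\le T/H$. Substitute in Theorems~\ref{th:sharp} and~\ref{th:exp}.
\end{proof}

Corollary 1 of \cite{cgg} takes $H$ of order $T^{1/4}$. It follows from Theorem~\ref{th:sharp}, in which every term except $DT/H$ is then $o(T^{3/4})$. Corollary 2 of \cite{cgg} is printed without a numerical factor, and we read it as the $O(\cdot)$ bound announced in that paper's introduction. Substitution in their Theorem 3 gives the factor $13$ where we obtain $9$.

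\subsection{Proofs of Theorems~\ref{th:hp} and~\ref{th:exp}}

Since $\Reg(T)\le T$, all the bounds are trivial when $T\le SAB$. From now on we assume $SAB<T$. Put
\[
 m=HJ^*-D,\qquad L=8D\sqrt{SABHT\iota}+2SABH,\qquad
 M=\sum_{t=1}^T\bigl(V_t(s_t)-Q_t^\downarrow(x_t)\bigr),
\]
and consider the event
\[
 \mathcal E:\qquad V_t\ge m\quad\text{and}\quad Q_t\ge r+\gamma m\qquad\text{for all }t\le T+1.
\]

\begin{lemma}\label{lem:floor}
The event $\mathcal E$ has probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:path}
On $\mathcal E$, we have $\Reg(T)\le DT/H+L+M$.
\end{lemma}

By (P1) and (P2), the partial sums of $M$ form a supermartingale with increments in $[-H,H]$. The two lemmas and Azuma's inequality give Theorem~\ref{th:hp}.

For Theorem~\ref{th:exp}, note that $\E M\le0$, and that $\Reg(T)-M\le 2HT$ always. Hence
\[
 \E[\Reg(T)]\le\E[\Reg(T)-M]\le \frac{DT}{H}+L+2HT\delta,
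\]
and the last term is $2H\le2SABH$ when $\delta=1/T$.\qed

\section{Proofs of main lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:floor}}

Let $w=HJ^*+h^*$ and $u=r+\gamma Pw$. Then $m\le w\le H$, so $r+\gamma m\le u\le1+\gamma H=H$. Since $h^*\le0$, we have $\gamma Ph^*\ge Ph^*$, and \eqref{eq:bellman} gives
\[
 \val u\ge(H-1)J^*+\val(r+Ph^*)=w.
\]
Thus $Q_1,\dots,Q_t\ge u$ implies $V_1,\dots,V_t\ge w$. It therefore suffices to show that, with probability at least $1-\delta$, we have $Q_t\ge u$ for all $t\le T+1$.

For each $x$, draw in advance independent states $y_1^x,\dots,y_T^x$ from $P(\cdot\mid x)$, and reveal $y_i^x$ as the next state after the $i$-th visit to $x$. This does not change the law of the play. If the visits to $x$ up to round $t$ occur at times $t_1<\dots<t_n$, with $n\ge1$, then \eqref{eq:update} and $\alpha_1=1$ give
\begin{equation}\label{eq:unroll}
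 Q_{t+1}(x)=\sum_{i=1}^n\alpha_n^i\bigl[r(x)+\gamma V_{t_i}(y_i^x)+\beta_i\bigr],
 \qquad \alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j).
\end{equation}
The weights sum to $1$ and satisfy $\alpha_n^i\le\frac{2H}{i}\prod_{j=i+1}^n\frac{j-1}{j}=\frac{2H}{n}$, so $\sum_i(\alpha_n^i)^2\le2H/n$. The values of $w$ lie in an interval of length $D$. By Hoeffding's inequality, for fixed $x$ and $n$, the bound
\begin{equation}\label{eq:conc}
 \sum_{i=1}^n\alpha_n^i\,w(y_i^x)\ge Pw(x)-\beta_n
\end{equation}
fails with probability at most $\exp(-n\beta_n^2/(HD^2))=(\delta/2T)^4$. (It cannot fail if $D=0$.) There are $SABT\le T^2$ pairs $(x,n)$, so with probability at least $1-\delta$ it holds for all of them.

On this event we use induction on $t$, starting from $Q_1\equiv H\ge u$. Suppose that $Q_1,\dots,Q_t\ge u$. If $x$ has not been visited, then $Q_{t+1}(x)=H\ge u(x)$. Otherwise, insert $V_{t_i}\ge w$ and $\beta_i\ge\beta_n$ in \eqref{eq:unroll} and apply \eqref{eq:conc}:
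\[
 Q_{t+1}(x)\ge r(x)+\gamma\bigl(Pw(x)-\beta_n\bigr)+\beta_n\ge u(x).
\]
This completes the induction.\qed

\subsection{Proof of Lemma~\ref{lem:path}}

Define the height above the floor and the potential
\[
 G_t=Q_t-r-\gamma m,\qquad \Phi_t=\frac1H\sum_xN_t(x)G_t(x).
\]
Then $\Phi_1=0$, and $\Phi_{T+1}\ge0$ on $\mathcal E$. Subtract $r(x_t)+\gamma m$ from both sides of \eqref{eq:update} and multiply by $(H+n_t)/H$:
\[
 \Bigl(1+\frac{n_t}{H}\Bigr)G_{t+1}(x_t)-\frac{n_t-1}{H}\,G_t(x_t)
 =\Bigl(1+\frac1H\Bigr)\Bigl[\gamma\bigl(V_t(s_{t+1})-m\bigr)+\beta_{n_t}\Bigr].
\]
The left side equals $G_{t+1}(x_t)+\Phi_{t+1}-\Phi_t$. The right side is at most $V_t(s_{t+1})-m+2\beta_{n_t}$, because $(1+1/H)\gamma\le1$ and $V_t\ge m$. As $(1-\gamma)m=J^*-D/H$, this rearranges to
\begin{equation}\label{eq:step}
 J^*-r(x_t)\le\frac DH+2\beta_{n_t}+V_t(s_{t+1})-Q_{t+1}(x_t)+\Phi_t-\Phi_{t+1}.
\end{equation}

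Now sum over $t\le T$. The potential contributes $\Phi_1-\Phi_{T+1}\le0$. By $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and Cauchy--Schwarz,
\[
 \sum_t2\beta_{n_t}\le8D\sqrt{H\iota}\sum_x\sqrt{N_{T+1}(x)}\le8D\sqrt{SABHT\iota}.
\]
By (P1), each entry of $V_t$ and of $Q_t^\downarrow$ drops by at most $H$ in total, and $V_{T+1}(s_{T+1})\le V_1(s_1)$. Hence
\begin{align*}
 \sum_tV_t(s_{t+1})&\le\sum_tV_{t+1}(s_{t+1})+SH\le\sum_tV_t(s_t)+SH,\\
 \sum_tQ_{t+1}(x_t)&\ge\sum_tQ_{t+1}^\downarrow(x_t)\ge\sum_tQ_t^\downarrow(x_t)-SABH.
\end{align*}
So the terms $V_t(s_{t+1})-Q_{t+1}(x_t)$ contribute at most $M+2SABH$.\qed

\section{Conclusion}\label{sec:conclusion}

The regret bounds for DONQ-learning follow from a floor on its estimators and the one-round inequality \eqref{eq:step}. The only property of the game that we used is that \eqref{eq:bellman} has a solution of span at most $D$. For an MDP ($B=1$) we have $M=0$, so the two lemmas alone recover the $T^{2/3}$ rate of \cite{wei20}. Theorem~\ref{th:sharp} shows that the gap between the exponents $3/4$ and $2/3$ in \cite{cgg} came from the analysis. We do not address the other question raised there, whether a model-free algorithm can reach regret of order $\sqrt T$ in these games.

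\appendix
\section{Appendix: proof of Theorem~\ref{th:sharp}}

We apply the proof of Lemma~\ref{lem:path} on a logarithmic scale, where Markov's inequality can replace Azuma's. The factor $\sqrt H$ that this saves is the one familiar from total-variance arguments \cite{amk}. The use of a product supermartingale goes back to Ville \cite{ville}.

Let $\varepsilon=\sqrt{H\log(1/\delta)/T}$. The last term of the claimed bound is $4\varepsilon T$ and $\Reg(T)\le T$, so we may assume $\varepsilon\le1/4$. Put $c=H(1+1/\varepsilon)$ and
\[
 \varphi(v)=-c\log(1-v/c)\qquad(0\le v\le H).
\]
Extend $\varphi$ to $[H,\infty)$ with constant slope $\varphi'(H)=1+\varepsilon$. Then $\varphi$ is convex, $\varphi(0)=0$ and $1\le\varphi'\le1+\varepsilon$.

The proof of Lemma~\ref{lem:path} used three facts about the estimators: the update \eqref{eq:update}, needed only as an upper bound on the one entry that changes; the lower bounds in $\mathcal E$; and (P1). We check them for $\varphi(Q_t)$, $\varphi(Q_t^\downarrow)$ and $\varphi(V_t)$.
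\begin{itemize}
\item For $v,\beta\ge0$ and $r\in[0,1]$,
\[
 \varphi(r+\gamma v+\beta)\le\varphi(\gamma v)+(1+\varepsilon)(r+\beta)
 \le r+\gamma\varphi(v)+\varepsilon+(1+\varepsilon)\beta.
\]
Applying $\varphi$ to \eqref{eq:update} and using convexity therefore gives
\[
 \varphi(Q_{t+1}(x_t))\le(1-\alpha_{n_t})\varphi(Q_t(x_t))
 +\alpha_{n_t}\bigl[r(x_t)+\gamma\varphi(V_t(s_{t+1}))+\beta'_{n_t}\bigr],
\]
with the new bonus $\beta_n'=\varepsilon+(1+\varepsilon)\beta_n$.
\item The lower bounds in $\mathcal E$ persist, because $\varphi(v)\ge v$ for $v\ge0$.
\item Since $\varphi$ is increasing and $\varphi(0)=0$, (P1) holds with the starting value $\varphi(H)\le(1+\varepsilon)H$.
\end{itemize}
That proof thus gives, on $\mathcal E$,
\[
 \Reg(T)\le\frac{DT}{H}+2\varepsilon T+(1+\varepsilon)L
 +\sum_{t=1}^T\Bigl[\varphi(V_t(s_t))-\varphi(Q_t^\downarrow(x_t))\Bigr].
\]
Since $V_t$ and $Q_t^\downarrow$ take values in $[0,H]$, the last sum equals $c\log Z$, where
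\[
 Z=\prod_{t=1}^T\frac{c-Q_t^\downarrow(x_t)}{c-V_t(s_t)}.
\]
The $t$-th factor is positive and $\mathcal F_{t+1}$-measurable, and by (P2) its mean given $\mathcal F_t$ is at most $1$. So $\E Z\le1$. By Markov's inequality, with probability at least $1-\delta$,
\[
 c\log Z\le c\log(1/\delta)=(\varepsilon^2+\varepsilon)T\le2\varepsilon T.
\]
Together with Lemma~\ref{lem:floor}, this gives $\Reg(T)\le DT/H+\frac54L+4\varepsilon T$ with probability at least $1-2\delta$, which implies the theorem.\qed

\end{document}
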